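# A SHORT PROOF OF STRONG CONVERGENCE FOR TWO SELF-ADAPTIVE INERTIAL SHRINKING PROJECTION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Cho gave strong convergence theorems for two inertial shrinking projection algorithms, applied to a solvable variational inequality in a real Hilbert space with a pseudomonotone, Lipschitz continuous and sequentially weakly continuous mapping. We prove both theorems by one short argument that uses only elementary properties of metric projections. A single identity replaces the two descent estimates. The weak topology never appears, so weak continuity is not needed. One more paragraph shows that the Lipschitz condition can be replaced by norm continuity on the whole space, with the algorithms unchanged.

2020 *Mathematics Subject Classification.* 47J20, 47J25, 65K15.

*Key words and phrases.* Variational inequality, pseudomonotone mapping, shrinking projection, subgradient extragradient step, Tseng step.

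## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $A:H\to H$. We consider the problem

$$\text{(VIP)}\qquad \text{find } p\in C \text{ with } \langle Ap,x-p\rangle\ge 0\quad\text{for all } x\in C,$$

and write $S=\mathrm{VI}(C,A)$ for its set of solutions.

From a point $w$, Korpelevich's extragradient method [5] computes $y=P_C(w-\lambda Aw)$ and then projects $w-\lambda Ay$ onto $C$. Two variants avoid the second projection onto $C$. Tseng [13] takes

$$z=y-\lambda(Ay-Aw), \tag{1.1}$$

and the subgradient extragradient method of Censor, Gibali and Reich [2] takes

$$z=P_T(w-\lambda Ay),\qquad T=\{x\in H:\langle w-\lambda Aw-y,x-y\rangle\le0\}. \tag{1.2}$$

Tan and Cho [11] combined each of these steps with inertia, the step size rule of Yang and Liu [16], and the shrinking projection method of Takahashi, Takeuchi and Kubota [10]. Their Theorems 3.4 and 3.6 state that the iterates converge in norm to $P_Sx_0$ if $S\ne\emptyset$ and $A$ is pseudomonotone and Lipschitz continuous on $H$ and sequentially weakly continuous on $C$.

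Their proof starts with a separate descent computation for each step. It then shows that several differences of iterates vanish, asserts without details that all weak cluster points lie in $S$, and applies a lemma of Martinez-Yanes and Xu [6]. Weak cluster points are also the route taken by Tan, Zhou and Qin [12] for monotone inclusions, and by Chancelier [3] for general shrinking projections.

A second route is known in fixed point theory. The projections of a point onto decreasing closed convex sets with nonempty intersection converge in norm. This is a special case of a theorem of Tsukada [14], which Kimura and Takahashi [4] applied to shrinking projections. It also follows from a standard Cauchy estimate (see, e.g., [8]), which we borrow. This device shortens the last part of the proof in [11], but it leaves the longest part, the two descent computations, untouched.

We remove those computations by observing that both (1.1) and (1.2) satisfy

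$$w-z-\lambda Ay \text{ is an outward normal to } C \text{ at } y,\qquad \|z-y\|\le\lambda\|Aw-Ay\|. \tag{1.3}$$

For (1.1), this is how Solodov and Svaiter [9] view Tseng's method as a hybrid proximal extragradient method. Monteiro and Svaiter [7] treat Korpelevich's method similarly, with approximate normals. For (1.2) the normal is exact, because projection onto a half-space moves a point along the normal of that half-space. Given (1.3), one identity shows for both algorithms that the shrinking sets are closed and convex and contain $S$. Substituting the limit of the iterates into the inequality defining these sets then shows that the limit is a solution.

Section 2 lists the facts about projections that we use. Section 3 proves the theorems of Tan and Cho without weak continuity, and then extends them to continuous mappings. Section 4 gives two examples, and Section 5 compares the proofs.

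## 2. Preliminaries

All limits are norm limits. The mapping $A$ is *pseudomonotone on $C$* if, for $x,y\in C$,

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0 .$$

We write $P_Kx$ for the point of a set $K$ nearest to $x$, when there is exactly one. If $K$ is nonempty, closed and convex, then $P_K$ is defined on all of $H$ and is nonexpansive, and $P_Kx$ is the only point of $K$ satisfying

$$\langle x-P_Kx,\,p-P_Kx\rangle\le0\quad\text{for all }p\in K; \tag{2.1}$$

see [1]. This has three immediate consequences.

(1) For $p\in K$,
$$\|p-P_Kx\|^2\le\|p-x\|^2-\|P_Kx-x\|^2. \tag{2.2}$$

(2) For $\lambda>0$,
$$q=P_C(q-\lambda Aq)\iff q\in S. \tag{2.3}$$

(3) If $T=\{v\in H:\langle u,v-y\rangle\le0\}$, then
$$P_Tx=x-tu\ \text{ for some } t\ge0,\qquad P_T(y+u)=y. \tag{2.4}$$
Here $t=\max\{0,\langle u,x-y\rangle\}/\|u\|^2$ if $u\neq0$, and $t=0$ if $u=0$.

Finally, expanding both squares about $y$ gives, for all $w,z,y,p\in H$,

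$$\|w-p\|^2-\|z-p\|^2=\|w-y\|^2-\|z-y\|^2+2\langle w-z,y-p\rangle. \tag{2.5}$$

## 3. Main results

We work under the following conditions. Continuity assumptions are stated in each theorem.

(C1) $C$ is nonempty, closed and convex, and $S\neq\emptyset$.

(C2) $A:H\to H$ is pseudomonotone on $C$.

### 3.1. The shrinking subgradient extragradient and Tseng algorithms

The two algorithms of [11] can be written as follows.

**Algorithm 3.1** (subgradient extragradient version). Choose $x_0,x_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$ and a bounded real sequence $\{\theta_n\}$. Put $C_1=H$. For $n\ge1$, perform these steps.

*Step 1.* Put
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\lambda_nAw_n),\qquad u_n=w_n-\lambda_nAw_n-y_n.$$

*Step 2.* Put $\rho_n=\mu\lambda_n/\lambda_{n+1}$, where
$$\lambda_{n+1}=\begin{cases}\min\left\{\lambda_n,\ \dfrac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\right\}&\text{if }Aw_n\ne Ay_n,\\[2mm] \lambda_n&\text{if }Aw_n=Ay_n.\end{cases} \tag{3.1}$$

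*Step 3.* With $T_n=\{x\in H:\langle u_n,x-y_n\rangle\le0\}$, put
$$z_n=P_{T_n}(w_n-\lambda_nAy_n),\qquad \delta_n=(1-\rho_n)\big(\|w_n-y_n\|^2+\|z_n-y_n\|^2\big).$$

*Step 4.* Put $x_{n+1}=P_{C_{n+1}}x_0$, where
$$C_{n+1}=\{p\in C_n:\ \delta_n\le\|w_n-p\|^2-\|z_n-p\|^2\}. \tag{3.2}$$

**Algorithm 3.2** (Tseng version). Proceed as above, replacing Step 3 by
$$z_n=y_n-\lambda_n(Ay_n-Aw_n),\qquad \delta_n=(1-\rho_n^2)\|w_n-y_n\|^2.$$

The step sizes are positive, since $Aw_n\ne Ay_n$ forces $w_n\ne y_n$. In [11], the first algorithm halts if $y_n=w_n$, in which case $y_n\in S$ by (2.3). We let the iteration continue, so our results cover every infinite sequence generated in [11].

**Lemma 3.1.** *Assume (C1) and (C2). In either algorithm, every $C_n$ is closed and convex and contains $S$. In particular, the iteration is well defined.*

*Proof.* The claim holds for $C_1=H$. Assume it for $C_n$, drop the index $n$ from the other symbols, and put $a=\|w-y\|$ and $b=\|z-y\|$. In both algorithms,

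$$w-z=\lambda Ay+tu\ \text{ for some }t\ge0,\qquad b\le\lambda\|Aw-Ay\|. \tag{3.3}$$

For Algorithm 3.2 this is the definition of $z$, with $t=1$. For Algorithm 3.1 it follows from (2.4) and the nonexpansiveness of $P_T$, because $z=P_T(w-\lambda Ay)$ and $y=P_T(w-\lambda Aw)$.

By (3.3) and (3.1), $b\le\rho a$. Hence $\delta\le a^2-b^2$, since

$$a^2-b^2-\delta=\begin{cases}\rho(a-b)^2+2b(\rho a-b)&\text{in Algorithm 3.1},\\ \rho^2a^2-b^2&\text{in Algorithm 3.2}.\end{cases}$$

By (2.5) and (3.3), the inequality in (3.2) reads

$$\delta\le a^2-b^2+2\lambda\langle Ay,y-p\rangle+2t\langle u,y-p\rangle. \tag{3.4}$$

The right side is continuous and affine in $p$, so $C_{n+1}$ is closed and convex. If $p\in S$, then $\langle Ay,y-p\rangle\ge0$ by (C2) and $\langle u,y-p\rangle\ge0$ by (2.1). Thus $p$ satisfies (3.4), and $p\in C_{n+1}$. $\square$

The next theorem contains Theorems 3.4 and 3.6 of [11].

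**Theorem 3.2.** *Assume (C1) and (C2), and let $A$ be $L$-Lipschitz continuous on $H$. Then the sequence $\{x_n\}$ of either algorithm converges in norm to $P_Sx_0$.*

*Proof.* For $n\ge2$ we have $x_n=P_{C_n}x_0$, so (2.2) gives

$$\|p-x_n\|^2\le\|p-x_0\|^2-\|x_n-x_0\|^2\quad\text{for all }p\in C_n. \tag{3.5}$$

Taking $p\in S$ shows that $\|x_n-x_0\|$ is bounded. Taking $p=x_m$ with $m\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. The limit $q$ lies in every $C_n$, because these sets are closed and nested. The step sizes decrease to some $\lambda\ge0$. Since $\{\theta_n\}$ is bounded and $A$ and $P_C$ are continuous,

$$w_n\to q,\qquad y_n\to \bar y:=P_C(q-\lambda Aq). \tag{3.6}$$

By (3.1) and the Lipschitz condition, $\lambda\ge\min\{\lambda_1,\mu/L\}>0$. Hence $\rho_n\to\mu<1$. Once $\rho_n\le1$, the definition of $\delta_n$ and the inclusion $q\in C_{n+1}$ give

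$$(1-\rho_n)\|w_n-y_n\|^2\le\delta_n\le\|w_n-q\|^2. \tag{3.7}$$

In the limit, $(1-\mu)\|q-\bar y\|^2\le0$. So $\bar y=q$, and $q\in S$ by (2.3).

Finally, letting $n\to\infty$ in (3.5) gives $\|q-x_0\|^2+\|p-q\|^2\le\|p-x_0\|^2$ for all $p\in S$. Thus $q$ is the unique point of $S$ nearest to $x_0$. $\square$

### 3.2. The algorithms without Lipschitz continuity

Apart from continuity, the Lipschitz condition supplied only the inequality $\lambda>0$. When $\lambda=0$, we pass to the indices at which the step size drops. This idea is taken from Wang, Liu and Yang [15, Lemma 4.3], who use it for Tseng's method, without shrinking projections, for uniformly continuous mappings. Here the iterates are already known to converge, so continuity suffices.

**Theorem 3.3.** *Assume (C1) and (C2), and let $A$ be continuous on $H$. Then the sequence $\{x_n\}$ of either algorithm converges in norm to $P_Sx_0$.*

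*Proof.* In view of the preceding proof, it remains to show that $q\in S$ when $\lambda=0$. In that case the set $I=\{n:\lambda_{n+1}<\lambda_n\}$ is infinite, and (3.1) gives

$$\mu\|w_n-y_n\|<\lambda_n\|Aw_n-Ay_n\|\quad\text{for }n\in I. \tag{3.8}$$

By (3.6), $Aw_n-Ay_n\to Aq-A\bar y$. So the right side of (3.8) tends to $0$, and $q=\bar y\in C$. Consequently $Aw_n-Ay_n\to0$. Dividing (3.8) by $\lambda_n$ now shows that $(w_n-y_n)/\lambda_n\to0$ along $I$, and therefore $u_n/\lambda_n\to-Aq$ along $I$.

For $x\in C$, (2.1) gives $\langle u_n/\lambda_n,x-y_n\rangle\le0$. Passing to the limit along $I$, we obtain $\langle Aq,x-q\rangle\ge0$. $\square$

**Remark 3.4.** We add two comments on the hypotheses.

(1) Lemma 3.1 does not require $\rho_n\le1$. This matters because $\rho_n$ can exceed $1$ when the step size drops sharply.

(2) Condition (C2) was used only to place $S$ inside the set
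$$M=\{p\in C:\langle Ay,y-p\rangle\ge0\text{ for all }y\in C\}.$$
Suppose instead that $A$ is continuous on $H$ and $M\ne\emptyset$. Then Lemma 3.1 holds with $M$ in place of $S$. The same proofs give $x_n\to q$ for some $q\in S$ with $\|q-x_0\|\le\operatorname{dist}(x_0,M)$.

## 4. Examples

The following examples lie outside the hypotheses of [11].

**Example 4.1.** Let $H=\ell^2$ with standard basis $\{e_n\}$, and put
$$C=\{x:\|x\|\le2\},\qquad Ax=\frac{x}{1+\|x\|^2}.$$
The derivative of $A$ has norm at most $3/2$, so $A$ is Lipschitz continuous. It is pseudomonotone, because $\langle x,y-x\rangle\ge0$ implies $\langle y,y-x\rangle\ge0$. Also $S=\{0\}$, so Theorem 3.2 applies.

However, $e_1+e_n$ converges weakly to $e_1$, while $A(e_1+e_n)$ converges weakly to $e_1/3\ne Ae_1$. Thus $A$ is not sequentially weakly continuous on $C$.

**Example 4.2.** The case $\lambda=0$ of Theorem 3.3 does occur. Let $H=C=\mathbb R$, $Ax=x^{1/3}$, $\theta_n=0$ and $x_0=x_1=1$. Then $A$ is continuous and monotone, $S=\{0\}$ and $u_n=0$.

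If $y_n=0$, then (3.4) holds for every $p$. If $y_n\ne0$, it holds strictly at $p=0$. Hence $0$ is an interior point of every $C_n$, so $w_n=x_n>0$ and $y_n\ne w_n$. By Theorem 3.3 and (3.6), $w_n\to0$ and $y_n\to0$. Therefore

$$\lambda_{n+1}\le\frac{\mu|w_n-y_n|}{|Aw_n-Ay_n|}=\mu\big((Aw_n)^2+(Aw_n)(Ay_n)+(Ay_n)^2\big)\to0 .$$

## 5. Final remarks

Lemma 3.1 and Theorem 3.2 give a complete proof of both convergence theorems of Tan and Cho from the basic properties of metric projections. The table shows what replaces each part of the original argument.

| In [11] | Here |
|---|---|
| Two descent lemmas (Lemmas 3.2 and 3.5) and a cited convexity lemma | Relations (3.3) inserted into identity (2.5) |
| Successive limits for $x_{n+1}-x_n$, $w_n-x_{n+1}$, $z_n-x_{n+1}$, $z_n-w_n$ and $y_n-w_n$ | The substitution $p=q$, giving (3.7) |
| Identification of weak cluster points | The norm limit (3.6) |
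| The Martinez-Yanes–Xu lemma | The standard estimate (3.5) |

The last three rows exploit the known convergence of nested projections [4, 8, 14]. The first row is the saving over a proof that merely combines this fact with the lemmas of [11]. The resulting argument also proves more: both algorithms converge in norm to $P_Sx_0$ whenever $S\neq\emptyset$ and $A$ is continuous on $H$ and pseudomonotone on $C$.
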